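# Private Mediated Uncoupled Learning: A Boundary Strictly Between the Littlestone and VC Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mediated uncoupled learning* (MU-learning) trains a predictor of $Y$ from $X$ on two independent datasets, one of $(X,U)$ and one of $(U,Y)$. We determine when this is possible if the datasets have different owners and everything they exchange must be differentially private. The answer depends on the *teacher class* containing $\mathbf E[Y\mid U]$. Publishing a private teacher requires finite Littlestone dimension, which excludes even thresholds on the line. We show that a much weaker property is necessary and sufficient: every teacher must have a *name*, from a fixed finite list, that can be decoded with an independent unlabeled sample of $U$. Whenever interactive, approximately private protocols succeed, a single purely private release also succeeds, and it serves all bounded Bregman losses. Halfspaces, decision trees and standard neural networks of any fixed architecture have this property, with unrestricted real inputs and weights. Finite VC dimension is not sufficient: a class of paths in expander graphs has VC dimension two and cannot be learned privately in this setting. Moreover, no dimension defined by shattering patterns of bounded size characterizes the problem.

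## 1 INTRODUCTION

Supervised learning needs inputs and outputs observed together. MU-learning replaces such pairs by samples of $(X,U)$ and of $(U,Y)$, where $U$ is a mediating variable (Yamane et al., 2021). Its basic method fits a teacher that predicts $Y$ from $U$, and uses the teacher to label the inputs.

Data are often uncoupled because they belong to different organizations. For instance, a registry may hold laboratory measurements with diagnoses, while a device maker holds sensor signals with the same kind of laboratory measurements. Neither may disclose its records.

Yamane et al. (2023) extended MU-learning to Bregman divergences and closed by proposing a study of it under differential privacy. The direct approach is to publish a privately trained teacher. This is impossible, at any sample size, for a threshold on the real line under an arbitrary distribution (Bun et al., 2015; Alon et al., 2019b). It is therefore impossible for linear classifiers, trees and neural networks as well.

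In this paper, we show that mediation removes this obstacle. The recipient has its own sample from the distribution of $U$. To communicate a threshold, it is enough to announce the fraction of the population that lies above it, because the recipient can locate that quantile. We ask how far this idea extends, and whether interaction achieves anything more.

**Our contributions:** (i) We characterize private MU-learnability by a property called *nameability*. Interaction and approximate privacy do not enlarge the family of learnable classes. (ii) We prove nameability for every parametric model defined by arithmetic, comparisons and exponentials, and give explicit sample bounds for trees and halfspaces. (iii) We construct a class of VC dimension two that is not privately MU-learnable. (iv) We rule out any characterization by a local combinatorial dimension.

## 2 PROBLEM SETUP

Let $Y$ be a one-hot vector in $\mathbb R^k$, let $\Delta$ be the probability simplex, and let $\|\cdot\|$ be the Euclidean norm. Bounded real outputs reduce to this case by unbiased random rounding.

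The *teacher class* $\mathcal H$ consists of functions $\mathcal U\to\Delta$ whose coordinates have finite pseudo-dimension. A *binary class* has $k=2$ and deterministic labels, and we identify its members with indicator functions. A distribution $P$ of $(X,U,Y)$ is *admissible* if

$$\mathbf E[Y\mid X,U]=h(U)\quad\text{for some }h\in\mathcal H. \tag{1}$$

This is the conditional mean independence of Yamane et al. (2023) with a correctly specified teacher. The law of $(X,U)$ is arbitrary. We adopt the usual measurability conventions; every concrete class below is countable or definable.

The *receiver* holds $S\sim P_{X,U}^{n}$, and the *sender* holds an independent $S'\sim P_{U,Y}^{n'}$. A *protocol* may use private coins, a public coin $\omega$, and any number of rounds. Its transcript $\tau$ is a finite string, and its output is a function of $(\omega,\tau)$.

**Definition 2.1** (Dwork et al., 2006; McGregor et al., 2010). A protocol is *$(\varepsilon,\delta)$-private* if, for every $\omega$ and every set $A$, replacing one record of either dataset gives a transcript $\tilde\tau$ with $\Pr(\tau\in A)\le e^\varepsilon\Pr(\tilde\tau\in A)+\delta$.

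**Definition 2.2.** The class $\mathcal H$ is *privately MU-learnable* if the following holds for every finite $\mathcal X$ and every $\alpha>0$. There exist $n,n'$, $\varepsilon<\infty$, and an $(\varepsilon,\alpha/(n+n'))$-private protocol whose output $f:\mathcal X\to\Delta$ satisfies

$$\mathbf E\|f(X)-\mathbf E[Y\mid X]\|^2\le\alpha\quad\text{for all admissible }P. \tag{2}$$

The definition is deliberately weak, which strengthens our impossibility result. Our positive results hold for every $\varepsilon>0$, with $\delta=0$ and arbitrary $\mathcal X$.

## 3 EXISTING METHODS

### 3.1 Publishing the Teacher

A binary class can be learned with approximate privacy exactly when its Littlestone dimension is finite (Alon et al., 2019b; Bun et al., 2020). The worst-case sample complexity is now known to be nearly linear in that dimension (Moran and Yan, 2026). Pure privacy is more restrictive. It is characterized by the representation dimension, or equivalently by one-way communication (Beimel et al., 2013a; Feldman and Xiao, 2015). These results require the published object to be a classifier by itself.

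### 3.2 A Trusted Curator or Public Data

A curator holding both datasets can label each $X_i$ with a teacher fitted on its own block of $S'$, and then run a private learner. Finite pseudo-dimension suffices for this. Related methods answer prediction queries privately (Papernot et al., 2017; Dwork and Feldman, 2018), or select privately from a cover built on public unlabeled data (Beimel et al., 2013b; Alon et al., 2019a). In each case the holder of the labels sees the auxiliary points, which Definition 2.1 forbids.

### 3.3 Communication with Side Information

McGregor et al. (2010) related two-party privacy to communication complexity. Coding with side information at the decoder goes back to Slepian and Wolf (1973), and Haramaty and Sudan (2014) studied parties whose priors agree only approximately. Matching two files by ranks is standard in statistical matching (D'Orazio et al., 2006). To our knowledge, no earlier work determines which classes can be transferred privately to a party that holds an independent sample from the same population.

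## 4 PROPOSED METHODS

### 4.1 Naming Schemes

**Definition 4.1.** An *$(N,B,\alpha)$-naming scheme* consists of a public coin $\omega$ and decoders $D_{\omega,b}(\,\cdot\,;V):\mathcal U\to\Delta$, for $b\in[B]$ and $V\in\mathcal U^N$, such that for every $P_U$ and every $h\in\mathcal H$,

$$\mathbf E_\omega\,\min_{b\in[B]}\ \mathbf E_{(V,U)\sim P_U^{N+1}}\|D_{\omega,b}(U;V)-h(U)\|^2\le\alpha. \tag{3}$$

The class is *nameable* if it has a scheme with finite $N,B$ for every $\alpha>0$.

The order of the minimum and the expectation is essential. If $b$ could depend on $V$, every VC class would qualify, by listing its labelings of $V$. If decoders ignored $V$, we would recover the representation dimension. In (3), one name must have nearly the same meaning for most samples.

### 4.2 MU-Learning with a Named Teacher (Named-MU)

**Algorithm 1** (Named-MU)

1. The sender splits $S'$ into $m$ blocks of $N+1$ records. In block $i$, let $V_i'$ be the first $N$ mediators and $(U_i',Y_i')$ the last record. Define
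$$s(b)=\sum_{i=1}^m\|D_{\omega,b}(U_i';V_i')-Y_i'\|^2.$$
2. The sender publishes $\hat b$, drawn with probability proportional to $\exp(-\varepsilon s(b)/4)$.
3. The receiver splits $S$ into blocks of $N+1$ records. From a block with first mediators $V$ and last record $(X,U)$, it forms a synthetic pair $(X,\tilde Y)$, drawing $\tilde Y$ from $D_{\omega,\hat b}(U;V)$.
4. The receiver runs any supervised method on the synthetic pairs.

Step 2 is the exponential mechanism (McSherry and Talwar, 2007). It depends on neither $\mathcal X$ nor the downstream loss, so one release serves any number of receivers.

## 5 THEORETICAL ANALYSIS

We first analyze Named-MU and show that it handles every learnable class. We then study which classes these are. All proofs are in the appendices.

### 5.1 Analysis for Named-MU

**Theorem 5.1.** Given an $(N,B,\alpha)$-naming scheme, the release $\hat b$ is $(\varepsilon,0)$-private. Conditionally on $(\omega,\hat b)$, the synthetic pairs are i.i.d. with some law $Q$. For every admissible $P$,

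$$\mathbf E\,\mathrm{TV}(Q,P_{X,Y})\le\frac{\sqrt k}{2}\left(\alpha+\sqrt{\frac{2\ln B}{m}}+\frac{4\ln B}{\varepsilon m}\right)^{1/2}.$$

If Step 4 is $(\varepsilon,0)$-private and its output is published, the whole protocol is $(\varepsilon,0)$-private.

Suppose a Bregman loss is bounded by $C_{\rm loss}$, as in Yamane et al. (2023). Then the risks of any predictor under $Q$ and $P_{X,Y}$ differ by at most $C_{\rm loss}\mathrm{TV}(Q,P_{X,Y})$. The same release therefore supports both training and validation for all such losses.

### 5.2 Characterization

**Theorem 5.2.** The following are equivalent.

- (a) $\mathcal H$ is privately MU-learnable.
- (b) $\mathcal H$ is nameable.
- (c) For every finite $\mathcal X$ and all $\alpha,\varepsilon>0$, an $(\varepsilon,0)$-private protocol with one message from each party attains (2).

The main step is that (a) implies (b). By privacy, a transcript is explained nearly as well by some fresh dataset as by the real one. Since the parties share $P_U$, each can produce such a dataset for the other by trying all labelings of its own mediators. Each can then list boundedly many candidate transcripts, and a hash of one list replaces the conversation.

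### 5.3 Nameable Classes

A function is *definable* if its graph is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. Our proof works equally in any o-minimal expansion of the real field.

**Theorem 5.3.** If $(w,u)\mapsto h_w(u)$ is definable on $\mathbb R^p\times\mathbb R^q$, then $\{h_w:w\in\mathbb R^p\}$ is nameable, without a public coin.

This covers every fixed architecture built from linear maps, ReLU, sigmoid, tanh, softmax, attention and normalization layers. It needs no margin, density, grid, or bound on the weights. The proof names one parameter at a time, as a quantile of the values at which the rest of the decoding would change its answer.

**Theorem 5.4** (Explicit bounds). Let $\alpha\le1/2$.

- (i) Axis-aligned decision trees on $\mathbb R^q$ with $s$ splits have schemes with $N=\tilde O(s^2/\alpha^2)$ and $\ln B=O(sk\ln(sqk/\alpha))$.
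- (ii) The halfspaces $\mathbf 1\{\langle w,u\rangle>0\}$ in $\mathbb R^d$, $d\ge2$, have schemes with $N=\tilde O(d^3/\alpha^4)$ and $\ln B\le(d/\alpha)^{O(d)}$.

Both sample sizes are therefore polynomial for trees. For halfspaces, the receiver's sample is polynomial in $d$, and our bound on the sender's is singly exponential.

**Corollary 5.5.** Every binary class of finite Littlestone dimension on a countable domain is nameable, and hence MU-learnable with pure privacy.

### 5.4 A VC Class That Is Not Learnable

**Theorem 5.6.** There is a countable binary class of VC dimension two that has no $(N,B,\alpha)$-naming scheme with $\alpha<1/2$. In particular, it is not privately MU-learnable.

The error $1/2$ is that of the constant guess $(1/2,1/2)$. The class consists of short paths in expanders of large girth. When the mediators lie along a path, the receiver sees their order only up to reversal, so a name must say which end is positive. Expansion prevents any convention from being consistent across all length scales.

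Theorems 5.3 and 5.6, with Corollary 5.5, place private MU-learnability strictly between finite Littlestone dimension and finite VC dimension. No third dimension of the same kind describes it.

Call an invariant $\dim$ of binary classes *local* if, for every $d$, there are an integer $s(d)$ and a family of patterns with the following property. Each pattern is a set of labelings of at most $s(d)$ points, and $\dim(\mathcal H)\ge d$ exactly when $\mathcal H$ realizes all labelings of some pattern on some tuple of distinct points. The VC and Littlestone dimensions are local.

**Corollary 5.7.** No local invariant is finite for exactly those VC classes that are privately MU-learnable.

### 5.5 Discussions on the Assumptions

The positive results use the fact that both datasets have the same mediator distribution, which is part of the MU-learning setup. Condition (1) is needed for accuracy, but privacy holds for all datasets. Theorem 5.6 concerns information-theoretic privacy. Computationally bounded parties who can interact could emulate a curator by secure computation.

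## 6 CONCLUSION

We characterized the teacher classes that permit MU-learning between two private data owners. A shared mediator distribution allows standard real-valued models to be transferred with pure privacy, although they cannot be published privately as classifiers. It does not allow this for every VC class.

We make no claim of computational efficiency, and Theorem 5.3 gives finite sample sizes without explicit bounds. Whether halfspaces admit a sender sample polynomial in the dimension remains open.

## References

Alon, N., Bassily, R., and Moran, S. (2019a). Limits of private learning with access to public data. *NeurIPS*.

Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019b). Private PAC learning implies finite Littlestone dimension. *STOC*.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Beimel, A., Nissim, K., and Stemmer, U. (2013a). Characterizing the sample complexity of private learners. *ITCS*.

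Beimel, A., Nissim, K., and Stemmer, U. (2013b). Private learning and sanitization: Pure vs. approximate differential privacy. *RANDOM*.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable. *STOC*.

Bun, M., Livni, R., and Moran, S. (2020). An equivalence between private classification and online prediction. *FOCS*.

Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. *FOCS*.

D'Orazio, M., Di Zio, M., and Scanu, M. (2006). *Statistical Matching: Theory and Practice*. Wiley.

Dwork, C. and Feldman, V. (2018). Privacy-preserving prediction. *COLT*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Feldman, V. and Xiao, D. (2015). Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44(6).

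Haramaty, E. and Sudan, M. (2014). Deterministic compression with uncertain priors. *ITCS*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Krivine, J.-L. and Maurey, B. (1981). Espaces de Banach stables. *Israel Journal of Mathematics*, 39.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11).

Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica*, 8(3).

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Moran, S. and Yan, C. (2026). Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

Papernot, N., Abadi, M., Erlingsson, Ú., Goodfellow, I., and Talwar, K. (2017). Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*.

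Rogers, R., Roth, A., Smith, A., and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*.

Slepian, D. and Wolf, J. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19(4).

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9(4).

Yamane, I., Chevaleyre, Y., Ishida, T., and Yger, F. (2023). Mediated uncoupled learning and validation with Bregman divergences: Loss family with maximal generality. *AISTATS*.

Yamane, I., Honda, J., Yger, F., and Sugiyama, M. (2021). Mediated uncoupled learning: Learning functions without direct input-output correspondences. *ICML*.

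## A Proof of Theorem 5.1

Replacing one sender record changes each score by at most $2$. Hence $\hat b$ is $(\varepsilon,0)$-private, and so is everything computed from it. Replacing one receiver record affects only one synthetic pair. This proves both privacy claims.

Fix $\omega$, and let $e(b)$ be the inner expectation in (3). The summands of $s(b)$ are independent and lie in $[0,2]$. Their mean is $e(b)+c_0$, where $c_0=\mathbf E\|Y-h(U)\|^2$. The Gibbs variational inequality and Hoeffding's lemma give

$$\mathbf E[s(\hat b)\mid S']\le\min_b s(b)+\frac{4\ln B}{\varepsilon},\qquad \mathbf E\max_b\Big(e(b)+c_0-\frac{s(b)}m\Big)\le\sqrt{\frac{2\ln B}m}.$$

Therefore

$$\mathbf E\,e(\hat b)\le\min_b e(b)+\sqrt{\frac{2\ln B}m}+\frac{4\ln B}{\varepsilon m}.$$

By (1), the law of $Y$ given $(X,U)$ is $h(U)$. Thus

$$\mathrm{TV}(Q,P_{X,Y})\le\tfrac12\mathbf E\|D_{\omega,\hat b}(U;V)-h(U)\|_1\le\tfrac12\sqrt{k\,e(\hat b)}.$$

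Take expectations and apply Jensen's inequality and (3). ∎

## B Proof of the Characterization

Let $0<\eta<1/2$. The first lemma is an elementary max-information bound in the spirit of Rogers et al. (2016).

**Lemma B.1.** Let $M$ be an $(\varepsilon,\delta)$-private mechanism with countable range. Let $Z$ consist of $r$ independent records, where $r\delta\le\eta$, and draw $\tau\sim M(\cdot\mid Z)$. Take $K\ge(2e^\varepsilon)^r$ and $L=\lceil(K/\eta)\ln(1/\eta)\rceil$. With probability at least $1-5\eta$, one of $L$ fresh independent copies $Z_j$ of $Z$ satisfies

$$\eta/K\le M(\tau\mid Z_j)/M(\tau\mid Z)\le K/\eta.$$

*Proof.* Let $M_i$ be the law of $\tau$ given the first $i$ records. Privacy and independence give $M_i(A)\le e^\varepsilon M_{i-1}(A)+\delta$ for all $A$. Taking $A=\{M_i>2e^\varepsilon M_{i-1}\}$ yields $M_i(A)\le2\delta$. By a union bound, $M(\tau\mid Z)\le KM_0(\tau)$ except with probability $2\eta$. Also, $M(\tau\mid Z)<\eta M_0(\tau)$ has probability at most $\eta$.

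Let $G_\tau=\{z:\eta\le M(\tau\mid z)/M_0(\tau)\le K\}$, and let $g_\tau$ be its probability under the law of $Z$. Then

$$\Pr(Z\in G_\tau,\ g_\tau<\eta/K)\le\sum_\tau KM_0(\tau)\,\eta/K=\eta.$$

If $g_\tau\ge\eta/K$, all $L$ copies miss $G_\tau$ with probability at most $\eta$. Outside these events, both $Z$ and some $Z_j$ lie in $G_\tau$. ∎

The next proof uses correlated sampling by exponential races, as in Li and El Gamal (2018). Bun et al. (2023) use correlated sampling to derive replicability from privacy.

**Lemma B.2.** Let $\mathcal X$ be finite, and consider an $(\varepsilon,\eta/(n+n'))$-private protocol. There are $N_1,B<\infty$ and a public-coin procedure of the following form. Each party receives $N_1$ extra draws from $P_U$, the sender sends one element of $[B]$, and the receiver outputs $\hat\tau$. For every $P$ and every value of the protocol's public coin, the laws of $\hat\tau$ and $\tau$ are within $15\eta$ in total variation.

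*Proof.* Fix the protocol's public coin. Collecting the conditional probabilities of each party's messages gives

$$\Pr(\tau\mid S,S')=a(\tau\mid S)\,a'(\tau\mid S').$$

Put $K=(2e^\varepsilon)^{n+n'}$ and $C=K/\eta$, and take $L$ from Lemma B.1.

*Pools.* The sender draws $L$ samples of $n$ mediators and attaches values in $\mathcal X$ to them in all possible ways. Call the resulting set of datasets $\mathcal R$. The receiver similarly forms $\mathcal R'$ from $L$ samples of $n'$ mediators, with all possible labels. The sizes of these pools are bounded independently of $P$.

Each pool contains $L$ independent copies of the other party's dataset, obtained by drawing the attached values from their true conditional law. Apply Lemma B.1 to each dataset with the other held fixed. Except with probability $10\eta$, there are $R\in\mathcal R$ and $R'\in\mathcal R'$ such that

$$\frac{a(\tau\mid R)}{a(\tau\mid S)}\in[1/C,C],\qquad\frac{a'(\tau\mid R')}{a'(\tau\mid S')}\in[1/C,C]. \tag{4}$$

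*The target.* Let $z_\tau$ be $a'(\tau\mid S')$ rounded up to an integer power of $1+\eta$, with zero left unchanged. Let $(E_\tau)$ be public independent standard exponential variables, and set

$$\tau^*=\arg\min_\tau\frac{E_\tau}{a(\tau\mid S)z_\tau}.$$

Given the data, the law of $\tau^*$ is proportional to $a(\tau\mid S)z_\tau$, so it is within $\eta$ of the true transcript law. Hence (4) holds for $\tau^*$ except with probability $11\eta$. The minimum is exponential with rate at least one. So, except with probability $\eta$,

$$E_{\tau^*}\le(2/\eta)\,a(\tau^*\mid S)a'(\tau^*\mid S'). \tag{5}$$

*Lists.* The sender lists all pairs $(\tau,z_\tau)$ such that, for some $R\in\mathcal R$,

$$E_\tau\le(2C/\eta)\,a(\tau\mid R)a'(\tau\mid S').$$

The receiver lists all pairs $(\tau,z)$, with $z$ a power of $1+\eta$, such that for some $R'\in\mathcal R'$,

$$E_\tau\le(2C/\eta)\,a(\tau\mid S)a'(\tau\mid R')\quad\text{and}\quad z/a'(\tau\mid R')\in[1/C,2C].$$

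Under (4) and (5), both lists contain $(\tau^*,z_{\tau^*})$.

We have $\Pr(E_\tau\le x)\le x$, and $\sum_\tau aa'=1$ for every pair of datasets. The expected list sizes are therefore at most

$$(2C/\eta)|\mathcal R|\quad\text{and}\quad(2C/\eta)|\mathcal R'|\big(1+\log_{1+\eta}(2C^2)\big).$$

By Markov's inequality, both sizes are at most a constant $J$ except with probability $\eta$.

*The message.* The sender applies a public uniformly random hash with $\lceil J^2/\eta\rceil$ values to its list, and sends the set of values obtained. The receiver keeps those pairs in its own list whose hashes were sent. Except with probability $\eta$, this is exactly the intersection of the lists. The receiver outputs the $\tau$ of the kept pair that minimizes $E_\tau/(a(\tau\mid S)z)$, or a default if there is no minimizer.

Every pair in the intersection has $z=z_\tau$. Hence $\hat\tau=\tau^*$ except with probability $14\eta$. Passing from $\tau^*$ to $\tau$ costs another $\eta$. ∎

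**Proof of Theorem 5.2.**

*(b) implies (c).* Run Named-MU. The receiver publishes the counts of its synthetic pairs with two-sided geometric noise calibrated to $\varepsilon$. Let $\hat p$ be their positive parts divided by the number of pairs, and let $f(x)$ be the normalization of $\hat p(x,\cdot)$, or any point of $\Delta$ if that row vanishes. The error in (2) is at most $2\,\mathbf E\|\hat p-P_{X,Y}\|_1$. By Theorem 5.1, this can be made uniformly small.

*(c) implies (a).* This is immediate.

*(a) implies (b).* Partition $\Delta$ into finitely many cells of diameter at most $\kappa=\sqrt{\eta/6}$. Draw $V_0\sim P_U^{N_0}$. Call two teachers equivalent if their values lie in the same cell at every point of $V_0$, and choose one representative from each class. Let $\pi(u)$ list the cells of all representatives at $u$. Its range embeds in a fixed finite set $\mathcal X$.

Finite pseudo-dimension gives uniform convergence of the squared distances between teachers, uniformly in $P_U$. So for large $N_0$, the representative $g$ of any $h$ satisfies $\mathbf E\|g(U)-h(U)\|^2\le2\kappa^2$. The value $\pi(u)$ determines $g(u)$ within $\kappa$. Consequently,

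$$\mathbf E_{V_0}\inf_f\mathbf E_U\|f(\pi(U))-h(U)\|^2\le6\kappa^2=\eta.$$

Given $V_0$, let $X=\pi(U)$ and draw $Y$ from $h(U)$. This law is admissible. Take the protocol from (a) for $\mathcal X$ and accuracy $\eta$. By orthogonality of conditional expectation, its output $f_\tau$ satisfies

$$\mathbf E\|f_\tau(\pi(U))-h(U)\|^2\le2\eta.$$

Replace $\tau$ by the $\hat\tau$ of Lemma B.2. Squared distances are at most $2$, so the error becomes at most $32\eta$.

The receiver computes $f_{\hat\tau}\circ\pi$ from the public coins, the message, and a fixed number of unlabeled mediators $V$. This defines the decoders. The sender never uses $\pi$, so its message is independent of $V$ given the public coins. The minimum over messages is at most the average over its choice. Thus (3) holds with $\alpha=32\eta$. ∎

**Proof of Corollary 5.5.** Bun et al. (2020) give an $(\varepsilon,\delta)$-private learner for every Littlestone class, with sample size logarithmic in $1/\delta$. Its output is specified by a finite labeled sequence, which is a finite string on a countable domain. The sender publishes this teacher, and the receiver publishes noisy counts as above. We may take $\delta\le\alpha/(n+n')$. Hence (a) of Theorem 5.2 holds. ∎

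## C Naming Definable Classes and Trees

Let $\psi(w,z)$ be finite-valued, with $w\in\mathbb R$. Suppose that for each $z$ there are numbers $t_1(z),\dots,t_c(z)$ such that $\psi(\cdot,z)$ is constant on every interval avoiding them. For a sample $V=(z_1,\dots,z_N)$, sort all these numbers as $t_{(1)}\le\dots\le t_{(cN)}$. Put $t_{(0)}=t_{(1)}-1$ and $t_{(cN+1)}=t_{(cN)}+1$. The *quantile decoders* are

$$\hat w_{ij}(V)=(t_{(i)}+t_{(j)})/2,\qquad 0\le i,j\le cN+1.$$

**Lemma C.1.** Let $\eta\le1/2$ and $N\ge\eta^{-2}\ln(2c/\eta)$. For every law of $Z$ and every $w$, there are $i,j$ such that, for independent draws $V$ and $Z$,

$$\Pr\big(\psi(\hat w_{ij}(V),Z)\ne\psi(w,Z)\big)\le9c\eta.$$

*Proof.* Let $\mu$ be the average of the laws of the $t_l(Z)$, and let $\hat\mu$ be its empirical version. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $l$, they differ by at most $\eta$ on all half-lines, except with probability $\eta$. Assume this event. Put $a=\mu((-\infty,w))$ and $a'=\mu((-\infty,w])$, and note that $\eta cN\ge1$.

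If $a'-a>3\eta$, choose $i=j$ with $a+\eta<i/(cN)\le a'-\eta$. Then $t_{(i)}=w$, and there is no error.

Otherwise, choose

$$i=\max\{0,\lfloor(a-\eta)cN\rfloor\},\qquad j=\min\{cN+1,\lfloor(a'+\eta)cN\rfloor+1\}.$$

Let $I=(t_{(i)},t_{(j)})$, with the left endpoint replaced by $-\infty$ if $i=0$ and the right endpoint by $+\infty$ if $j=cN+1$. This interval contains both $w$ and $\hat w_{ij}$. It has $\hat\mu(I)\le(j-i-1)/(cN)\le6\eta$, so $\mu(I)\le8\eta$. An error requires $t_l(Z)\in I$ for some $l$, which has probability at most $8c\eta$. ∎

**Proof of Theorem 5.3.** We use the following published fact: in a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded (Wilkie, 1996; van den Dries, 1998, Chapter 3). The induction follows the pattern of cell decomposition.

*Claim.* Let $\psi(v,w,z)$ be definable and finite-valued, with $w\in\mathbb R^p$, and let $\beta>0$. There are $N$ and finitely many definable maps $\hat w_b(v,V)$ such that, for all $v,w$ and every law of $Z$,

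$$\min_b\Pr\big(\psi(v,\hat w_b(v,V),Z)\ne\psi(v,w,Z)\big)\le\beta.$$

For $p=1$, the function $\psi(v,\cdot,z)$ fails to be locally constant at no more than $c$ points, where $c\ge1$ is independent of $(v,z)$. List these points in increasing order and pad with zeros. The resulting functions $t_l(v,z)$ are definable, and so are their order statistics and midpoints. Lemma C.1 proves the claim.

For $p>1$, write $w=(w_1,w')$. Apply the induction hypothesis to $w'$ at accuracy $\beta/2$, treating $(v,w_1)$ as known. This gives maps $\hat w'_b(v,w_1,V)$. Define

$$\psi_b\big(v,w_1,(V,z)\big)=\psi\big(v,(w_1,\hat w'_b(v,w_1,V)),z\big).$$

Each $\psi_b$ is definable, has one unknown parameter, and takes the block $(V,z)$ as its data point. The case $p=1$ gives maps $\hat w_{1,bb'}(v,V^+)$ of accuracy $\beta/2$, where $V^+$ consists of fresh blocks.

The decoder $(b,b')$ first computes $\hat w_1=\hat w_{1,bb'}(v,V^+)$, and then computes $\hat w'_b(v,\hat w_1,V)$. For a given distribution and parameter, choose $b$ as appropriate for the true $w_1$, and then choose $b'$ for $\psi_b$. The two error probabilities add, which proves the claim.

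Finally, let $\psi(w,u)$ round $h_w(u)$ to a finite subset of $\Delta$, with squared error at most $\alpha/2$. Apply the claim with $\beta=\alpha/4$, and output $\psi(\hat w_b(V),\cdot)$. ∎

**Proof of Theorem 5.4(i).** A name specifies the shape of the tree, the coordinate and a quantile decoder at each split, and leaf values rounded to squared error $\alpha/2$. Apply Lemma C.1 to every split on the same sample, with $c=1$ and $\eta=\alpha/(36s)$. The total error is at most $2\cdot9s\eta+\alpha/2=\alpha$. There are at most $(4q(N+2)^2)^s\,(O(k/\alpha))^{k(s+1)}$ names. ∎

## D Naming Halfspaces

Call $x_1,\dots,x_m\in\mathbb R^d$, with $m\ge d$, *regular* if the matrices with rows $x_i,\dots,x_{i+d-1}$ all have the same signs of corresponding minors. Minors of every order are included, and signs lie in $\{-,0,+\}$. The following is a form of the classical variation-diminishing property (Karlin, 1968).

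**Lemma D.1.** For a regular sequence and any $u$, the value $\mathbf 1\{\langle x_i,u\rangle>0\}$ changes at most $d$ times.

*Proof.* We may assume $m>d$. A minor on consecutive rows and fixed columns then has a sign independent of its starting row. Let $s$ be maximal such that $x_1,\dots,x_s$ are independent. If $s=0$, all vectors vanish. Otherwise, any $s$ consecutive vectors are independent and any $s+1$ consecutive vectors are dependent. So the whole sequence lies in one $s$-dimensional space.

By repeated Laplace expansion, choose $s$ coordinates whose leading minors on $x_1,\dots,x_s$ are all nonzero. Let $a_1,\dots,a_s$ be these coordinates, viewed as sequences in $i$. The sequence $y(i)=\langle x_i,u\rangle$ is a linear combination of them. Moreover, for every $j\le s$, the determinant of $a_1,\dots,a_j$ on $j$ consecutive indices has a constant nonzero sign.

We show by induction on $s$ that, for any system with this property and any linear combination $y$, the value $\mathbf 1\{y>0\}$ changes at most $s-1$ times. The case $s=1$ is clear.

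For $s>1$, assume $a_1>0$ after a change of sign. The first differences of $a_2/a_1,\dots,a_s/a_1$ form another such system. Indeed, their determinant of order $j-1$ is the original determinant of order $j$ divided by a product of values of $a_1$. By induction, $y/a_1$ consists of at most $s-1$ monotone pieces, with consecutive pieces sharing an endpoint. Each piece contributes at most one change. ∎

**Proof of Theorem 5.4(ii).** Put $\theta=\alpha/8$ and $\eta=\theta^2/(4d)$. Let $\rho_V(w,w')$ be the fraction of $V$ on which two halfspaces disagree, and let $\rho_P$ be the population version. By VC theory, $N=O((d+\ln(1/\theta))/\eta^2)$ gives $\sup|\rho_V-\rho_P|\le\eta$ with probability at least $1-\theta$.

*Names.* Define

$$\Phi_V(x_1,\dots,x_d)=\max\sum_{i=1}^{m}\big(\rho_V(x_i,x_{i+1})-\theta\big),$$

where the maximum is over $m\ge0$ and regular extensions $x_1,\dots,x_{d+m}$. By Lemma D.1, the distances sum to at most $d$. Hence only $m\le d/\theta$ matters, and

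$$|\Phi_V-\Phi_{V'}|\le(d/\theta)\sup|\rho_V-\rho_{V'}|. \tag{6}$$

Let $T_V(x_1,\dots,x_d)$ record $\Phi_V$ and the signs of all minors. For $1\le i<d$, set

$$T_V(x_1,\dots,x_i)=\{T_V(x_1,\dots,x_i,x):x\in\mathbb R^d\}.$$

These are types in the sense of Ehrenfeucht and Fraïssé. The name of $(V,w)$ is $T_V(w)$.

*Equal names force nearby halfspaces.* Suppose $T_V(w_0)=T_{V'}(w_1)$ and $\sup|\rho_V-\rho_{V'}|\le4\eta$. We construct $w_2,\dots,w_d$ such that

$$T_V(w_0,\dots,w_{i-1})=T_{V'}(w_1,\dots,w_i),\qquad i\le d.$$

If this holds for some $i<d$, then $T_V(w_0,\dots,w_i)$ belongs to the left side. It therefore belongs to the right side, which supplies $w_{i+1}$.

At $i=d$, the two tuples have the same signs of minors. So $w_0$ can be prepended to any regular extension of $(w_1,\dots,w_d)$. This gives

$$\Phi_{V'}(w_1,\dots,w_d)=\Phi_V(w_0,\dots,w_{d-1})\ge\rho_V(w_0,w_1)-\theta+\Phi_V(w_1,\dots,w_d).$$

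By (6), $\rho_V(w_0,w_1)\le\theta+4d\eta/\theta=2\theta$.

*Decoding.* Given a name and its own sample $W$, the receiver selects a pair $(V',w')$ with that name and $\sup|\rho_{V'}-\rho_W|\le2\eta$. It outputs the halfspace $w'$, or a default if no pair exists. The selection can be made semialgebraic.

Given $P_U$ and $w$, fix a sample $V$ with $\sup|\rho_V-\rho_P|\le\eta$, and use the name $T_V(w)$. With probability at least $1-\theta$, the sample $W$ is also $\eta$-accurate. Then $(V,w)$ is a candidate, and every candidate satisfies $\rho_P(w,w')\le2\theta+\eta\le3\theta$. The expected squared error is at most $2(3\theta+\theta)=\alpha$.

*Counting.* Say that a function on $\mathbb R^\ell$ has size at most $z\ge2$ if it is determined by the signs of $z$ polynomials of degree at most $z$. Such a function takes $z^{O(\ell)}$ values, and any coordinate projection of one of its level sets has an indicator of size $z^{O(\ell^2)}$ (Basu et al., 2006, Chapters 7 and 14).

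Here the sample and an extension involve $\ell=\mathrm{poly}(d/\alpha)$ variables. Regularity and the objective depend on at most $4^d\,\mathrm{poly}(d/\alpha)$ polynomials of degree at most $d$. One projection for each length and objective value shows that $T_V(x_1,\dots,x_d)$ has $\ln z\le\mathrm{poly}(d/\alpha)$.

Each of the $d-1$ further steps projects all level sets, which multiplies $\ln z$ by $O(\ell^2)$. Thus $\ln B\le(d/\alpha)^{O(d)}$. ∎

## E Proof of Theorem 5.6

The use of Ramsey's theorem follows Alon et al. (2019b). Step 4 is a quantitative form of the stability of Hilbert space (Krivine and Maurey, 1981).

**Step 1: the class.** There are $18$-regular graphs $G_j$ of girth $g_j\to\infty$ whose normalized adjacency operators have norm at most $2\sqrt{17}/18$ on mean-zero functions (Lubotzky et al., 1988). Put $R_j=\lfloor\sqrt{g_j}\rfloor$, and keep only graphs with $R_j\ge3$, so that $2R_j<g_j$. Let $\mathcal U$ be their disjoint union. Let $\mathcal H$ consist of the indicators of paths in $G_j$ with at most $R_j$ edges, for all $j$.

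Suppose three vertices lie on such a path. Any member of $\mathcal H$ containing the outer two also contains the middle one, since otherwise there would be a cycle of length at most $2R_j$. Two adjacent vertices are shattered. So the VC dimension is two.

**Step 2: mixing.** Let $\gamma=(\gamma_z)_{z\in\mathbb Z}$ be the stationary nonbacktracking walk on $G_j$. Its law is invariant under shifts and reversal.

On directed edges, its transition operator is $(18A-J)/17$, where $A$ averages over all outgoing edges at the head and $J$ reverses an edge. Both operators are contractions and preserve the mean. The operator $A^2$ factors through the normalized adjacency operator. Hence, on mean-zero functions, the square of the transition operator has norm at most

$$(36\sqrt{17}+37)/289<2/3.$$

Let $f$ and $g$ have mean zero and absolute value at most one, with $f$ depending on $(\gamma_z)_{z\le0}$ and $g$ on $(\gamma_z)_{z\ge t}$. The Markov property gives

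$$|\mathbf E fg|\le(2/3)^{\lfloor t/2\rfloor}. \tag{7}$$

**Step 3: separated scales are nearly orthogonal.** Suppose an $(N,B,\alpha)$-scheme exists. Put $r=N+1$, and let $F_{\omega,b}(u_1,\dots,u_r)\in[0,1]$ be the probability of the positive label under $D_{\omega,b}(u_r;u_1,\dots,u_N)$.

Fix $0<\eta<1/2$. Choose $M\ge2/\eta^2$, and choose $t$ so that the right side of (7) is at most $\eta^2/2$. Define scales by

$$\lambda_1=1,\qquad\lambda_{i+1}=\lceil rM(4\lambda_i+t)/\eta\rceil.$$

Step 4 specifies an integer $T$ depending only on $r$ and $\eta$. Work in a graph with $R_j\ge2\lambda_T$.

For an $r$-set $I\subseteq[T]$, order its elements uniformly at random as $i_1,\dots,i_r$. Independently, draw uniform signs $\sigma_l$, and draw $\xi_l$ uniformly from $\{\lambda_{i_l},\dots,2\lambda_{i_l}-1\}$. Averaging over these choices, define

$$v_I(\omega,b,\gamma)=\mathbf E\big[\sigma_r F_{\omega,b}(\gamma_{\sigma_1\xi_1},\dots,\gamma_{\sigma_r\xi_r})\big].$$

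Regard $v_I$ as an element of $L^2(\omega,b,\gamma)$, with $b$ uniform. Then $|v_I|\le1$. Reversing $\gamma$ changes the sign of $v_I$, so it has mean zero in $\gamma$ for each $(\omega,b)$.

We claim that

$$|\langle v_I,v_{I'}\rangle|\le2\eta\quad\text{whenever }\max I<\min I'. \tag{8}$$

Let $i=\max I$, and consider the $M$ shifts of $\gamma$ by $z=l(4\lambda_i+t)$, for $0\le l<M$. The function $v_I$ depends only on positions in $[-2\lambda_i,2\lambda_i]$. By (7), the average of its shifts has squared norm at most $1/M+\eta^2/2\le\eta^2$.

For fixed signs and ordering, shifting the random positions in $v_{I'}$ changes their joint law by at most $rz/\lambda_{i+1}\le\eta$ in total variation. So each shift changes $v_{I'}$ by at most $\eta$ pointwise. Shift both arguments of the inner product, use stationarity, and average over the shifts. This gives (8).

**Step 4: interleaved scales are nearly orthogonal.** Choose $L$ with $\ln L\ge1+\pi/\eta$, and choose $m\ge\max\{2r+L,\,r^2/\eta\}$.

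Color each $2r$-subset of $[T]$ by the values $\lfloor\langle v_I,v_{I'}\rangle/\eta\rfloor$ for all its splittings into two $r$-sets, indexed by their interleaving patterns. The number of colors depends only on $r$ and $\eta$. By Ramsey's theorem, a sufficiently large $T$ guarantees a homogeneous set $\Lambda$ of size $m$. For each pattern $P$, there is then a number $p_P$ within $\eta$ of all inner products with that pattern in $\Lambda$.

Suppose $P$ and $P'$ differ by exchanging adjacent elements of $I$ and $I'$. Fix the other $2r-2$ elements so as to leave $L$ consecutive elements of $\Lambda$ for this pair. Let $a_s$ be $v_I$ with the $s$-th of them inserted, and let $a'_{s'}$ be $v_{I'}$ with the $s'$-th inserted. After naming the patterns suitably, $\langle a_s,a'_{s'}\rangle$ is within $\eta$ of $p_P$ for $s<s'$, and of $p_{P'}$ for $s>s'$.

Hilbert's inequality says that the matrix with off-diagonal entries $1/(s'-s)$ and zero diagonal has norm at most $\pi$. Therefore

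$$\Big|\sum_{s\ne s'}\frac{\langle a_s,a'_{s'}\rangle}{s'-s}\Big|\le\pi L.$$

Since $\sum_{s<s'}1/(s'-s)\ge L(\ln L-1)$, we obtain $|p_P-p_{P'}|\le3\eta$.

Every pattern can be changed into the separated one by at most $r^2$ exchanges. With (8), this yields $|\langle v_I,v_{I'}\rangle|\le(3r^2+4)\eta$ for all disjoint $I,I'\subseteq\Lambda$. Two independent uniform $r$-subsets of $\Lambda$ intersect with probability at most $r^2/m\le\eta$. Hence the average $\bar v$ of the $v_I$ over $I\subseteq\Lambda$ satisfies

$$\|\bar v\|_{L^2}^2\le(3r^2+5)\eta. \tag{9}$$

**Step 5: the hard distributions.** Given $\gamma$, draw $i$ uniformly from $\Lambda$, draw $\xi$ uniformly from $\{\lambda_i,\dots,2\lambda_i-1\}$, and draw a uniform sign $\sigma$. Put $U=\gamma_{\sigma\xi}$. Let $h$ be the indicator of $\{\gamma_1,\dots,\gamma_{2\lambda_T}\}$.

By the girth bound, the vertices $\gamma_z$ with $|z|\le2\lambda_T$ are distinct. Thus $h\in\mathcal H$ and $h(U)=(1+\sigma)/2$. The squared error of a prediction $F$ is

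$$2\big(F-(1+\sigma)/2\big)^2\ge\tfrac12-2\sigma\big(F-\tfrac12\big).$$

Among $r$ independent draws, the scales are distinct except with probability at most $\eta/2$. Given distinct scales, the mean of $\sigma_rF_{\omega,b}$ is $\bar v(\omega,b,\gamma)$. The error of decoder $b$ is therefore at least $1/2-2\bar v(\omega,b,\gamma)-2\eta$.

Average (3) over $\gamma$. Using $\mathbf E\max_b|\bar v|\le\sqrt B\,\|\bar v\|_{L^2}$ and (9), we get

$$\alpha\ge\tfrac12-2\sqrt{B(3r^2+5)\eta}-2\eta.$$

Since $\eta$ was arbitrary, $\alpha\ge1/2$. Theorem 5.2 completes the proof. ∎

## F Proof of Corollary 5.7

Let $\mathcal G$ be the following class on points $(l,r)\in\mathbb R^2$, with parameters $a,b,c$. A point is positive if exactly one of $a,b$ lies in $[l,r]$, or if $l=c$. This is a VC class, and it is nameable by Theorem 5.3.

The class $\mathcal G$ realizes the empty set and all paths of any finite forest. To see this, root the forest and number it in depth-first order. Map a vertex to $(l,r)$, where $l$ is its number and $r$ is the largest number in its subtree. For a path, take $a,b$ to be the numbers of its ends and $c$ the number of its highest vertex.

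Suppose a local invariant characterizes private MU-learnability. Then $\dim(\mathcal G)<d$ for some $d$. Put $s=s(d)$, and form the class $\mathcal H$ of Appendix E using only graphs with $R_j>s^2$. It is still not privately MU-learnable.

Choose at most $s$ vertices. Join each pair by its unique path of length at most $R_j$, when one exists. In each $G_j$, the union has fewer than $s^2R_j<g_j$ edges, so together with the chosen vertices it forms a forest.

On the chosen vertices, every path in $\mathcal H$ either vanishes or agrees with its subpath between the first and last chosen vertices it meets. That subpath belongs to the forest. Hence every pattern that $\mathcal H$ realizes on at most $s$ points is also realized by $\mathcal G$. This gives $\dim(\mathcal H)<d$, a contradiction. ∎
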